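# One Nowhere Analytic Control Suffices for POD-Based Control of Two-Dimensional Periodic Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper orthogonal decomposition (POD) model is built from the response of a flow to one control and is then used for other controls. We give a condition on that one control which justifies this practice. For the two-dimensional periodic Navier-Stokes equations with a scalar distributed control and real analytic forcing profiles, the time-continuous snapshots of *every* nowhere analytic control have the same closed span as all reachable states, for any viscosity and initial state. The POD models of such a control converge to the full objective and its gradient, uniformly on bounded sets of controls. Trust-region POD, using only state snapshots of the current iterate, therefore converges to stationarity with no hypothesis on the gradient error. For this we assume a nowhere analytic starting control, steps in a finite-dimensional space of piecewise analytic functions, a bounded level set, and POD orders tending to infinity. For a flow started from rest and forced only through a trigonometric polynomial, $M$ modes of one Brownian control almost surely give the uniform error $O(\exp(-cM^{1/18}))$. Examples show that neither the condition on the control nor the analyticity of the actuator can be dropped.

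**Key words.** proper orthogonal decomposition, Navier-Stokes, flow control, trust region, universal input

**Subject classification.** Applied Numerical Mathematics

**1. Introduction.** We study how much one simulation of a controlled flow reveals about all the others. The question is central to the Trust-Region Proper Orthogonal Decomposition (TRPOD) method of Arian, Fahl and Sachs [1], which simulates the flow at the current control, builds a POD model from the snapshots, and minimizes this model within a trust region. The convergence theorem in [1] assumes that the directional derivatives of the model are accurate. Its authors did not expect accurate gradients in general unless sensitivity or adjoint information is added, and they left open how to add it.

Later work has largely followed that expectation. The basic POD error estimates concern the trajectory that supplied the snapshots [13]. In optimal control one uses snapshots taken at the optimal control [9], estimates the error a posteriori [23], couples the basis to the optimality system [14, 12], or adds adjoint information [18]. We know of no result for a nonlinear PDE that decides, from the control alone, whether its state snapshots capture the response to other controls.

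We prove such a result for two-dimensional periodic flow driven by a force $u(t)g(x)$ with real analytic $g$. A control $u$ is called *nowhere analytic* if there is no open interval on which it agrees almost everywhere with a real analytic function. Brownian paths have this property, and so does the $C^\infty$ function $\sum_n2^{-n^2}\cos(2^nt)$. Any piecewise analytic control acquires it when an arbitrarily small nonzero multiple of such a function is added.

Our main theorem states that every polynomial relation satisfied by the snapshots of a nowhere analytic control is satisfied by all reachable states. In particular, the snapshots span the reachable space, so their closed span contains all sensitivities. No genericity, smallness or controllability assumption is made. We deduce that the gradient assumption of [1] holds at every nonstationary, nowhere analytic control once enough modes are kept. This leads to a convergence theorem for TRPOD without adjoints and without retained snapshots. Under more restrictive assumptions on the data we also obtain an a priori rate, faster than any power of the POD order and uniform in the control.

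Several ideas come from control theory. Sussmann proved that generic inputs of finite-dimensional analytic systems are universal for observability [20]; see also [19]. He also showed that for such systems with a scalar input, controls that are analytic on an open dense set suffice for reachability [21]. The alternative between an analytic feedback law and further vanishing Lie derivatives, which we use in Lemma 3.1, is classical in that setting. Single-experiment results are known for linear infinite-dimensional systems [16] and for identifying finitely many coefficients [2]. For the Navier-Stokes equations, Lie derivatives have been exploited under bracket conditions and for random forcing [6, 11]. We avoid bracket conditions by proving an invariance statement in the spirit of Nagano's theorem [17]. The flow is in general not analytic in time at the initial instant, but it is quasi-analytic there. This is closely related to the Borel summability found by Costin and Tanveer [4].

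Section 2 introduces the flow and its POD models, and section 3 contains the main theorem. Section 4 treats the convergence of the models and of TRPOD, and section 5 the rate. Counterexamples are given in section 6. Section 7 discusses the scope of the results, including the Dirichlet control considered in [1].

**2. Reduced Order Modeling from One Trajectory.** Let $\Omega=(\mathbb R/2\pi\mathbb Z)^2$, and let $H$ be the space of divergence-free $L^2$ fields with mean zero. We write $A=-\Delta$, $H^l=D(A^{l/2})$ with norm $\|y\|_l=\|A^{l/2}y\|$, and $V=H^1$. Let $B(y,z)$ be the projection of $(y\cdot\nabla)z$ onto $H$. The state equation is

$$\dot y=F(y)+u(t)g,\qquad F(y)=h-\nu Ay-B(y,y),\qquad y(0)=y^0. \tag{2.1}$$

Here $\nu>0$ and $y^0\in H$ are arbitrary, $u\in L^2(0,T)$ is scalar, and $g,h\in H$ are real analytic.

We use the following standard facts [22]. There is a unique solution $y(u)\in C([0,T];H)\cap L^2(0,T;V)$, and it depends continuously on $(y^0,u)$ in this space. For all $l$ and $t_0>0$ it is bounded in $H^1(t_0,T;H^l)$, uniformly for bounded $(y^0,u)$. If $y^0=0$, one may take $t_0=0$.

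For real or complex fields with Fourier coefficients $\hat y_k$, put $|y|_\rho=\sum_ke^{\rho|k|}|\hat y_k|$, and let $G_\rho$ be the corresponding Banach space. A field is analytic if and only if it lies in some $G_\rho$ with $\rho>0$. The $k$-th coefficient of $B(y,z)$ is bounded by $|k|\sum_j|\hat y_j||\hat z_{k-j}|$. Hence, for $\sigma\ge0$ and $\delta>0$,

$$|Ay|_\sigma\le\delta^{-2}|y|_{\sigma+\delta},\qquad |B(y,z)|_\sigma\le\delta^{-1}|y|_{\sigma+\delta}|z|_{\sigma+\delta}. \tag{2.2}$$

The next lemma is the regularization property of Foias and Temam [5], for time-dependent controls.

LEMMA 2.1. *For each $t_0>0$, $y(u)$ is bounded on $[t_0,T]$ in some $G_\rho$ with $\rho>0$. If $y^0=0$, this also holds for $t_0=0$.*

Proof: For $0<s\le1$ we have $e^{s|k|-\nu s|k|^2}\le C$ and $|k|e^{s|k|-\nu s|k|^2}\le Cs^{-1/2}$. So the Duhamel formula started at a time $t_1>0$ is a contraction on a ball for the norm $\sup_t|y(t)|_{t-t_1}$, over a short time interval. The length of this interval depends only on the data and on $|y(t_1)|_0\le C\|y(t_1)\|_2$, which is bounded for $t_1\ge t_0/2$. This gives the first claim. If $y^0=0$, the same contraction works near $t=0$ in a fixed space $G_\rho$. □

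The *snapshot space* and the *reachable space* are

$$\mathcal S(u)=\overline{\operatorname{span}}\{y(u;t):0<t\le T\},\qquad \mathcal R=\overline{\operatorname{span}}\{y(v;t):v\in L^2(0,T),\ 0<t\le T\},$$

with closures taken in $V$. The POD modes of $u$ are the left singular vectors, for positive singular values, of the operator

$$Y_u:L^2(0,T)\to H,\qquad Y_u\theta=\int_0^T\theta(t)\,y(u;t)\,dt.$$

The range of $Y_u$ is dense in $\mathcal S(u)$. Let $X_M(u)\subset\mathcal S(u)$ be the span of the first $M$ modes, or of all modes if there are fewer. Ties are broken arbitrarily. Let $E_M$ be the projection onto the first $M$ eigenfunctions of $A$, whose eigenvalues satisfy $\lambda_M\asymp M$.

LEMMA 2.2. *For every control $u$,*

$$\int_0^T\operatorname{dist}_V(y(u;t),X_M(u))^2\,dt\le2\int_0^T\|(I-E_M)y(u;t)\|_1^2\,dt .$$

Proof: Let $P$ be the $H$-orthogonal projection onto $X_M(u)$. Then $(I-P)Y_u=Y_uQ$ for an orthogonal projection $Q$ in $L^2(0,T)$. Denote by $\|\cdot\|_{HS,H}$ and $\|\cdot\|_{HS,V}$ the Hilbert-Schmidt norms of operators into $H$ and $V$. The optimality of POD in $H$ gives

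$$\|E_MY_uQ\|_{HS,V}^2\le\lambda_M\|Y_uQ\|_{HS,H}^2\le\lambda_M\|(I-E_M)Y_u\|_{HS,H}^2\le\|(I-E_M)Y_u\|_{HS,V}^2 .$$

The same bound holds for $\|(I-E_M)Y_uQ\|_{HS,V}^2$. Adding the two bounds proves the lemma. □

For a finite-dimensional space $X\subset V$, the Galerkin solution $y_X(v)$ with values in $X$ is defined by

$$(\dot y_X,\psi)=\langle F(y_X)+vg,\psi\rangle,\qquad (y_X(0),\psi)=(y^0,\psi)\qquad\text{for all }\psi\in X. \tag{2.3}$$

Given a square integrable target $y^d$, a measurable set $\Omega_{obs}\subset\Omega$ and $\alpha\ge0$, the objective is

$$f(v)=\frac12\int_0^T\!\!\int_{\Omega_{obs}}|y(v)-y^d|^2\,dx\,dt+\frac\alpha2\|v\|^2 .$$

The model $f_X$ is obtained by replacing $y$ with $y_X$. Recall that $(B(y,z),z)=0$ and $\|y\|_{L^4}^2\le C\|y\|\|y\|_1$. The usual energy estimates therefore bound $y_X(v)$ and its first two derivatives with respect to $v$ in $L^\infty(0,T;H)\cap L^2(0,T;V)$, independently of $X$. Consequently $\nabla f$ and all $\nabla f_X$ have a common Lipschitz constant $L$ on each bounded set of controls.

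**3. The Snapshots of a Nowhere Analytic Control.** Let $\mathcal P$ be the set of real polynomials that are continuous on some $H^l$. These are finite sums of bounded multilinear forms evaluated on the diagonal. The Lie derivatives

$$L_0p(y)=Dp(y)F(y),\qquad L_1p(y)=Dp(y)g$$

map $\mathcal P$ into itself. Along a solution of (2.1), $p(y)$ is locally absolutely continuous for $t>0$, and

$$\frac d{dt}p(y)=L_0p(y)+u\,L_1p(y)\quad\text{a.e.} \tag{3.1}$$

We need the time analyticity of semilinear parabolic equations [8, Corollary 3.4.6] in the following form. If $O\subset H^l$ is open and $N:O\to H^{l-1}$ is analytic, then every solution $y\in C([t_0,t_1];O)$ of $\dot y+\nu Ay=N(y)$ is analytic on $(t_0,t_1)$ with values in $H^l$. In particular, solutions of (2.1) with constant control are analytic for $t>0$ in every $H^l$.

LEMMA 3.1. *Let $u$ be nowhere analytic on an open interval $J\subset(0,T)$, and let $y=y(u)$. If $p,q\in\mathcal P$ satisfy $q(y)+u\,p(y)=0$ a.e. on $J$, then $p(y)=q(y)=0$ on $J$.*

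Proof: Suppose that $p(y(t_1))\ne0$ for some $t_1\in J$. Choose $l\ge2$ such that $p$ and $q$ are continuous on $H^l$. The map

$$N(x)=h-B(x,x)-\frac{q(x)}{p(x)}\,g$$

is analytic from the open set $\{p\ne0\}\subset H^l$ into $H^{l-1}$. Near $t_1$ we have $\dot y+\nu Ay=N(y)$. Hence $y$ is analytic near $t_1$, and so is $-q(y)/p(y)$. This function equals $u$ almost everywhere near $t_1$, a contradiction. Thus $p(y)=0$ on $J$, and $q(y)=0$ follows by continuity. □

The second lemma shows that the Taylor series in time at an analytic state determines the flow, although this series may diverge.

LEMMA 3.2. *Let $x\in H$ be analytic, let $a\in\mathbb R$, and let $z$ solve $\dot z=F(z)+ag$, $z(0)=x$. If $p\in\mathcal P$ satisfies $(L_0+aL_1)^kp(x)=0$ for all $k\ge0$, then $p(z(t))=0$ for all $t\ge0$.*

Proof: Choose $\rho\in(0,1]$ such that $x$ and $h_a=h+ag$ lie in $G_\rho$. Put $b=1+|x|_\rho+|h_a|_\rho$.

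*Step 1: extension to a half disc.* We argue as in the Cauchy-Kovalevskaya theorem. For $\operatorname{Re}\zeta\ge0$ and $|\zeta|\le1$ define, with integrals along the segment $[0,\zeta]$,

$$z_1(\zeta)=e^{-\nu\zeta A}x+\int_0^\zeta e^{-\nu(\zeta-s)A}h_a\,ds,\qquad z_n(\zeta)=-\int_0^\zeta e^{-\nu(\zeta-s)A}\sum_{i+j=n}B(z_i,z_j)(s)\,ds .$$

All exponentials here are contractions on each $G_\sigma$, even for imaginary $\zeta$. We claim that

$$|z_n(\zeta)|_\sigma\le\frac b{n^2}\Big(\frac{40\,b\,|\zeta|}{\rho-\sigma}\Big)^{n-1},\qquad0\le\sigma<\rho. \tag{3.2}$$

This is clear for $n=1$. For $n\ge2$ apply (2.2) with $\delta=(\rho-\sigma)/n$. Since $(1-1/n)^{-(n-2)}\le e$ and $\sum_{i+j=n}(ij)^{-2}\le7n^{-2}$, the induction hypothesis gives

$$|z_n(\zeta)|_\sigma\le\frac n{\rho-\sigma}\cdot\frac{7e\,b^2}{n^2}\Big(\frac{40\,b}{\rho-\sigma}\Big)^{n-2}\frac{|\zeta|^{n-1}}{n-1}.$$

As $14e<40$, (3.2) follows.

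Let $\rho'=\rho/2$ and $r=\rho/(160b)$. The series $\sum z_n$ converges in $G_{\rho'}$, uniformly on the closure of

$$D=\{\zeta:\operatorname{Re}\zeta>0,\ |\zeta|<r\}.$$

Its sum is continuous on $\overline D$ and holomorphic in $D$, and it solves the equation for $z$. By uniqueness it extends $z|_{[0,r]}$. We call it $z$ again and note that $|z|_{\rho'}\le2b$.

*Step 2: derivative bounds.* With $C_1=1+4e^2(\nu+6b)$ we have, on $D$,

$$|z^{(k)}|_\sigma\le2b\,C_1^k\,k!^2\,(\rho'-\sigma)^{-2k},\qquad0\le\sigma<\rho'. \tag{3.3}$$

To pass from $k$ to $k+1$, use

$$z^{(k+1)}=-\nu Az^{(k)}-\sum_{j=0}^k\binom kjB(z^{(j)},z^{(k-j)}),$$

with $h_a$ added if $k=0$. Apply (2.2) with $\delta=(\rho'-\sigma)/(k+2)$. The induction closes because

$$\delta^{-1}\le\delta^{-2}\le\frac{4(k+1)^2}{(\rho'-\sigma)^2},\qquad\Big(\frac{\rho'-\sigma}{\rho'-\sigma-\delta}\Big)^{2k}\le e^2,\qquad\sum_{j=0}^k\binom kjj!^2(k-j)!^2\le3\,k!^2 .$$

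*Step 3: uniqueness.* Extend $p$ to complex fields and put $\psi=p\circ z$. Since $G_{\rho'/2}$ embeds into every $H^l$, (3.3) and the Leibniz rule give $|\psi^{(k)}|\le C^{k+1}k!^2$ on $D$. Moreover,

$$\psi^{(k)}(\zeta)=(L_0+aL_1)^kp(z(\zeta))\to0\qquad\text{as }\zeta\to0 .$$

Taylor's formula yields $|\psi(\zeta)|\le C^{k+1}k!\,|\zeta|^k$ for every $k$. Optimizing over $k$ gives $|\psi(\zeta)|\le C'e^{-c/|\zeta|}$ on $D$.

Thus $\Psi(w)=\psi(1/w)$ is holomorphic for $\operatorname{Re}w>1/r$ and satisfies $|\Psi(w)|\le C'e^{-c|w|}$. A bounded holomorphic function on a half plane that does not vanish identically satisfies

$$\int_{\mathbb R}\frac{\log|\Psi(w_0+is)|}{1+s^2}\,ds>-\infty$$

on every vertical line inside the half plane. Hence $\Psi\equiv0$, as in Watson's uniqueness theorem. So $p(z(t))=0$ for $0\le t<r$, and time analyticity extends this to all $t$. □

We can now prove the main theorem.

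THEOREM 3.3. *Let $g$ and $h$ be analytic, let $y^0\in H$, and let $u\in L^2(0,T)$ be nowhere analytic on $(0,\tau)$ for some $\tau\in(0,T]$. If $p\in\mathcal P$ satisfies $p(y(u;t))=0$ for $0<t<\tau$, then*

$$p(y(v;t))=0\qquad\text{for all }v\in L^2(0,T)\text{ and }0<t\le T.$$

*In particular, $\mathcal S(u)=\mathcal R$.*

Proof: Let $\mathcal J$ be the space of all polynomials in $\mathcal P$ that vanish at $y(u;t)$ for $0<t<\tau$. By (3.1) and Lemma 3.1, $\mathcal J$ is invariant under $L_0$ and $L_1$. Put

$$Z=\{x\in H:\ x\text{ is analytic and }p(x)=0\text{ for all }p\in\mathcal J\}.$$

By Lemma 2.1, $Z$ contains $y(u;t)$ for $0<t<\tau$.

If $x\in Z$, $p\in\mathcal J$ and $a\in\mathbb R$, then $(L_0+aL_1)^kp\in\mathcal J$ vanishes at $x$ for every $k$. By Lemmas 3.2 and 2.1, the solution starting at $x$ with constant control $a$ stays in $Z$. Hence $Z$ is invariant under all piecewise constant controls.

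Given $v$, choose piecewise constant controls $v_n\to v$ in $L^2(0,T)$ and times $t_n\downarrow0$. Let $z_n$ be the solution with initial value $y(u;t_n)$ and control $v_n$. Then $z_n(t)\in Z$. Since $y(u;t_n)\to y^0$ in $H$, we have $z_n(t)\to y(v;t)$ in $H$. For fixed $t>0$ the sequence $z_n(t)$ is bounded in every $H^l$, so by interpolation it converges in every $H^l$. Therefore $p(y(v;t))=0$ for all $p\in\mathcal J$.

The last assertion follows by taking $p\in V'$ and applying the Hahn-Banach theorem. □

**4. Convergence Results.** Theorem 3.3 implies that the POD models of one control approximate the problem at all controls.

THEOREM 4.1. *Let $\mathcal K\subset L^2(0,T)$ be a compact set of nowhere analytic controls, and let $R>0$. Then*

$$e(M):=\sup_{u\in\mathcal K}\ \sup_{\|v\|\le R}\Big(|f_{X_M(u)}(v)-f(v)|+\|\nabla f_{X_M(u)}(v)-\nabla f(v)\|\Big)\to0\qquad(M\to\infty).$$

Proof: Let $u_n\to u$ in $\mathcal K$, $M_n\to\infty$, and $v_n\rightharpoonup v$ weakly. Put $X_n=X_{M_n}(u_n)\subset\mathcal R$ and $y_n=y_{X_n}(v_n)$. We first show that $y_n-y(v_n)\to0$ in $L^2(0,T;H)$.

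Since $y(u_n)\to y(u)$ in $L^2(0,T;V)$, Lemma 2.2 gives $\int_0^T\operatorname{dist}_V(y(u;t),X_n)^2dt\to0$. So $\operatorname{dist}_V(\psi,X_n)\to0$ for every $\psi$ in the range of $Y_u$. By Theorem 3.3 this range is dense in $\mathcal R$. Hence each $\psi\in\mathcal R$ is the limit in $V$ of a sequence $\psi_n\in X_n$.

The $y_n$ are bounded in $L^\infty(0,T;H)\cap L^2(0,T;V)$. By (2.3), the functions $(y_n,\psi_n)$ are bounded in $H^1(0,T)$. The Arzelà-Ascoli theorem and a diagonal argument over a dense subset of $\mathcal R$ give a subsequence with $y_n(t)\rightharpoonup z(t)$ in $H$ for every $t$. The inequality

$$\|x\|^2\le\|E_Nx\|^2+\lambda_{N+1}^{-1}\|x\|_1^2$$

improves this to strong convergence in $L^2(0,T;H)$.

We may therefore pass to the limit in (2.3). The limit $z\in L^2(0,T;\mathcal R)\cap L^\infty(0,T;H)$ solves (2.3) with $\mathcal R$ in place of $X$. So does $y(v)$. The difference of these two solutions lies in $L^2(0,T;\mathcal R)$ and has its derivative in $L^2(0,T;\mathcal R')$. The energy identity thus applies to it, and Gronwall's lemma gives $z=y(v)$. The same compactness argument, with $V$ in place of $X_n$ and $\mathcal R$, gives $y(v_n)\to y(v)$ in $L^2(0,T;H)$. This proves the claim.

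Since $\mathcal K$ is compact and balls are weakly compact, $d=f_{X_M(u)}-f$ tends to zero uniformly for $u\in\mathcal K$ and $\|v\|\le R+1$. On that ball $\nabla d$ has Lipschitz constant $2L$. For $\|v\|\le R$ and $0<s\le1$, Taylor's formula gives

$$\|\nabla d(v)\|\le\frac2s\sup_{\|w\|\le R+1}|d(w)|+Ls. \tag{4.1}$$

Hence the gradients converge uniformly as well. □

The following consequences are immediate.

COROLLARY 4.2. *Let $u$ be nowhere analytic and $m=f_{X_M(u)}$.*

*(a) If $\nabla f(u)\ne0$ and $\zeta>0$, then $\|\nabla m(u)-\nabla f(u)\|\le\zeta\|\nabla m(u)\|$ for all sufficiently large $M$.*

*(b) If $v_M$ minimizes $m$ over a subset $U_{ad}$ of the ball of radius $R$, then $f(v_M)-\inf_{U_{ad}}f\le2e(M)\to0$, where $\mathcal K=\{u\}$.*

Part (a) is Carter's condition [3], which implies the gradient assumption (4.10) of [1]. Part (b) says that one simulation determines the global optimum to any accuracy.

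We now turn to the algorithm of [1]. Let $\mathcal U\subset L^2(0,T)$ be a finite-dimensional space of steps, and let $\nabla_{\mathcal U}$ denote the gradient projected onto $\mathcal U$.

**Algorithm 1: TRPOD**

Choose $u_0$, $\delta_0>0$, $\kappa>0$, $0<\eta_1<\eta_2<1$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$, and orders $M_k$. For $k=0,1,\dots$:

1. Build $m_k=f_X$ with $X=X_{M_k}(u_k)$, and put $\chi_k=\|\nabla_{\mathcal U}m_k(u_k)\|$. If $\chi_k=0$, keep $u_k$ and $\delta_k$ and go to the next iteration.

2. Find $s_k\in\mathcal U$ with $\|s_k\|\le\delta_k$ and
$$pred_k:=m_k(u_k)-m_k(u_k+s_k)\ge\kappa\chi_k\min\{\chi_k,\delta_k\}.$$

3. Compute $\rho_k=(f(u_k)-f(u_k+s_k))/pred_k$.

4. If $\rho_k>\eta_1$, the iteration is *successful* and $u_{k+1}=u_k+s_k$. Otherwise $u_{k+1}=u_k$.

5. Multiply the radius by $\gamma_3$ if $\rho_k\ge\eta_2$, by $\gamma_2$ if $\eta_1<\rho_k<\eta_2$, and by $\gamma_1$ otherwise.

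The models have uniformly Lipschitz gradients on bounded sets. On a bounded level set, a steepest descent line search such as the one in [1] therefore fulfills step 2 for a sufficiently small fixed $\kappa$. Each iteration needs one solve of (2.1), whose result also supplies the next snapshots if the step is accepted.

THEOREM 4.3. *Let $u_0$ be nowhere analytic, and let $\mathcal U$ be a finite-dimensional space of piecewise analytic functions. Assume that the level set $\{u\in u_0+\mathcal U:f(u)\le f(u_0)\}$ is bounded, which is automatic if $\alpha>0$. For every $\varepsilon>0$ there is an order $M_\varepsilon$ such that*

$$\limsup_{k\to\infty}\|\nabla_{\mathcal U}f(u_k)\|\le\varepsilon$$

*whenever $M_k\ge M_\varepsilon$ for all large $k$. In particular, $M_k\to\infty$ implies $\nabla_{\mathcal U}f(u_k)\to0$.*

Proof: The level set $\mathcal K$ is compact, contains all iterates, and consists of nowhere analytic controls. Choose a ball containing its unit neighborhood, and take $e(M)$ and $L$ for this ball. Put $c_1=\min\{1/2,\kappa(1-\eta_2)/4\}$. By Theorem 4.1 there is $M_\varepsilon$ with $e(M)\le c_1\varepsilon$ for $M\ge M_\varepsilon$. We consider only indices beyond which $M_k\ge M_\varepsilon$, and follow the usual trust region argument.

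Call $k$ *active* if $\|\nabla_{\mathcal U}f(u_k)\|\ge\varepsilon$. Then $\chi_k\ge\varepsilon/2$. If in addition $\delta_k\le\min\{1,\varepsilon/2,c_1\varepsilon/L\}$, then

$$|1-\rho_k|\le\frac{(c_1\varepsilon+L\delta_k)\delta_k}{\kappa\varepsilon\delta_k/2}\le1-\eta_2,$$

and the radius is not reduced.

Suppose that all large $k$ are active. Then $\delta_k$ is bounded away from zero, so infinitely many iterations are successful. Each of them lowers $f$ by at least a fixed positive amount, contradicting $f\ge0$. Hence there are infinitely many inactive indices.

For every active $k$, successful or not,

$$f(u_k)-f(u_{k+1})\ge\tfrac12\eta_1\kappa\varepsilon\min\{\varepsilon/2,\|u_{k+1}-u_k\|\}.$$

Since $f(u_k)$ converges, the minimum equals its second argument for large $k$. Let $j$ be a large active index and $j'$ the next inactive one. Summation gives

$$\|u_j-u_{j'}\|\le\frac2{\eta_1\kappa\varepsilon}\big(f(u_j)-\lim_kf(u_k)\big),$$

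which tends to zero as $j\to\infty$. As $\|\nabla_{\mathcal U}f(u_j)\|\le\varepsilon+L\|u_j-u_{j'}\|$, the assertion follows. □

Remark: The iterates stay in the affine space $u_0+\mathcal U$, which can be arbitrarily close to $\mathcal U$. The proof only needs a bounded level set and snapshots from a compact set of nowhere analytic controls. It therefore also applies, for any $u_0$ and with $\mathcal U=L^2(0,T)$, when all models are built from one fixed nowhere analytic control.

**5. An A Priori Rate for a Brownian Control.** In this section $y^0=0$, $h=0$, and $g$ is a trigonometric polynomial with frequencies $|k|\le N_g$. Constants are independent of the integers $K$, $M$ and $n$.

The Taylor coefficients of $a\mapsto y(av)$ at $a=0$ are

$$y_1(v;t)=\int_0^te^{-\nu(t-s)A}v(s)g\,ds,\qquad y_n(v;t)=-\int_0^te^{-\nu(t-s)A}\sum_{i+j=n}B(y_i,y_j)\,ds .$$

The term $y_n$ has frequencies $|k|\le N_gn$. The induction for (3.2), with $\rho=1$ and $b=t|g|_1$, gives

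$$\|y_n(v;t)\|_1\le(Ct)^n\qquad\text{if }t\le1\text{ and }|v|\le1\text{ on }[0,t]. \tag{5.1}$$

For a word $w=(w_1,\dots,w_j)\in\{0,1\}^j$, let $|w|=j$ and let $n(w)$ be the number of ones. Put

$$I_w(v;t)=\int_{0<s_1<\dots<s_j<t}\ \prod_{i=1}^jv(s_i)^{w_i}\,ds,$$

with $I_w=1$ for the empty word. Then

$$\sum_{|w|=j}|I_w(v;t)|\le\frac1{j!}\Big(\int_0^t(1+|v|)\,ds\Big)^j. \tag{5.2}$$

Each $y_n$ has a convergent Chen-Fliess expansion in these integrals.

LEMMA 5.1. *For $\varphi\in V'$ of norm one there are numbers $c_w$, independent of $v$ and $t$, such that for all $n\ge1$*

$$\langle\varphi,y_n(v;t)\rangle=\sum_{n(w)=n}c_wI_w(v;t),\qquad|c_w|\le(Cn^3)^{|w|}.$$

Proof: Fix $n$ and project (2.1) onto the space $\mathcal E$ of fields with frequencies $|k|\le N_gn$. This does not change $y_1,\dots,y_n$. In the norm $|\cdot|_0$ on $\mathcal E$, the maps $A$, $B$ and $\varphi$ have norms at most $Cn^2$, $Cn$ and $Cn$.

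Equip the polynomials of degree at most $n$ on $\mathcal E$ with the sum of the norms of their symmetric multilinear forms. On this finite-dimensional space let $\tilde L_1=L_1$, and let $\tilde L_0$ be $L_0$ for the projected equation, followed by deletion of the terms of degree $n+1$. Both operators have norm at most $Cn^3$.

The series $y=\sum_ia^iy_i$ has no constant term. So, modulo $a^{n+1}$,

$$p(y(t))=p(0)+\int_0^t\big(\tilde L_0p+av(s)\tilde L_1p\big)(y(s))\,ds .$$

Iterate this linear equation, starting from $p=\varphi$. The resulting series converges by (5.2). Its coefficient of $a^n$ is the asserted sum, with $c_w=(\tilde L_{w_1}\cdots\tilde L_{w_j}\varphi)(0)$. □

Let $W$ be a standard Brownian motion. The next lemma replaces Lemma 3.1 by a quantitative statement. An estimate of the same kind for the signature of Brownian motion, also based on independent increments and hypercontractivity, is due to Lin, Liu and Lu [15]. We need it for the signature of the integral of $W$ and give a proof.

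LEMMA 5.2. *For all large $K$, with probability at least $1-e^{-K}$, every real family $a=(a_w)_{|w|\le K}$ satisfies*

$$\Big\|\sum_wa_wI_w(W;\cdot)\Big\|_{L^2(0,1)}\ge e^{-CK^3}\max_w|a_w| .$$

Proof: Denote the sum by $\Xi_a(t)$, and put $\mu_n=\max_{n(w)=n}|a_w|$. After integrating out the letters $0$, the words with $n$ ones contribute

$$\int_{0<s_1<\dots<s_n<t}P_n(s,t)\,W(s_1)\cdots W(s_n)\,ds,\qquad P_n=\sum_{n(w)=n}a_w\prod_{i=0}^n\frac{(s_{i+1}-s_i)^{\beta_i}}{\beta_i!}.$$

Here $s_0=0$, $s_{n+1}=t$, and the $\beta_i$ are the lengths of the blocks of zeros in $w$.

*Step 1: one family.* Fix $a$ with $\mu_n=1$ and $\mu_i=0$ for $i>n$. Divide $[0,1]$ into $N=27^K$ equal intervals $[t_j,t_{j+1}]$. Divide one of them into $n+1$ consecutive equal pieces $\Delta_1,\dots,\Delta_{n+1}$, of length $\ell=1/(N(n+1))$.

By Markov's inequality, each partial derivative enlarges the maximum of a polynomial of degree at most $K$ on the cube $\prod_i\Delta_i$ by a factor of at most $2K^2/\ell$. The $a_w$ with $n(w)=n$ are derivatives of $P_n$ at the origin in the variables $s_{i+1}-s_i$. Taylor's formula therefore gives

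$$1\le\big(2K^2(K+1)/\ell\big)^Ke^{K+1}\max_{\prod\Delta_i}|P_n| .$$

By Markov's inequality again, $|P_n|\ge e^{-CK^2}$ on a subcube $\prod_iJ_i$ with sides of length at least $\ell/(CK^3)$.

Choose $t^*\in J_{n+1}$. For $i\le n$ let $\omega_i\ge0$ be the hat function on $J_i$ with $\int\dot\omega_i^2=1$, so that $\int\omega_i\ge e^{-CK}$. The variables $\xi_i=\int\dot\omega_i\,dW$ are independent standard Gaussians, independent of the past $\mathcal F_{t_j}$. Gaussian integration by parts in the directions $\omega_1,\dots,\omega_n$ removes all terms of degree less than $n$ in $W$ and gives

$$\mathbb E\big[\Xi_a(t^*)\,\xi_1\cdots\xi_n\,\big|\,\mathcal F_{t_j}\big]=\int P_n(s,t^*)\,\omega_1(s_1)\cdots\omega_n(s_n)\,ds .$$

The integrand has one sign. By the Cauchy-Schwarz inequality, $\mathbb E[\Xi_a(t^*)^2|\mathcal F_{t_j}]\ge4\vartheta^2$, where $\vartheta=e^{-C_2K^2}$ for a suitable constant $C_2$.

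Conditionally on $\mathcal F_{t_j}$, the variable $\Xi=\Xi_a(t^*)$ lies in the Wiener chaoses of order at most $K$. Hypercontractivity [10] gives $\mathbb E\,\Xi^4\le9^K(\mathbb E\,\Xi^2)^2$ for the conditional law. By the Paley-Zygmund inequality, $|\Xi|\ge\vartheta$ with conditional probability at least $9^{-K}/2$. Conditioning successively on the $N$ intervals, we obtain

$$\mathbb P\big(\sup_{[0,1]}|\Xi_a|<\vartheta\big)\le\exp(-3^K/2). \tag{5.3}$$

*Step 2: all families.* Except with probability $4e^{-K^2/2}$ we have $|W|\le K$ on $[0,1]$. Then (5.2) gives, for every $a$,

$$|\Xi_a|\le e^{K+1}\max_w|a_w|,\qquad|\dot\Xi_a|\le(K+1)e^{K+1}\max_w|a_w|. \tag{5.4}$$

Put $\Lambda=4e^{K+1}/\vartheta$. For each $n\le K$, consider the families from Step 1 with $\max|a_w|\le\Lambda^K$. There are fewer than $2^{K+1}$ words, so this set has a $\Lambda^{-1}$-net in the maximum norm with at most $\exp(CK^32^K)$ elements. By (5.3), with probability at least $1-e^{-K}$ both (5.4) holds and $\sup|\Xi_a|\ge\vartheta$ at all points of all these nets.

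For an arbitrary $a\ne0$, choose $n$ to maximize $\Lambda^n\mu_n$, and normalize so that $\mu_n=1$. Then $\mu_i\le\Lambda^{-1}$ for $i>n$, and $\max|a_w|\le\Lambda^K=e^{O(K^3)}$. So $a$ lies within $\Lambda^{-1}$ of a net point, and (5.4) gives $\sup|\Xi_a|\ge\vartheta/2$. The derivative bound in (5.4) converts this into the asserted lower bound in $L^2(0,1)$. □

THEOREM 5.3. *Let $y^0=0$ and $h=0$, and let $g$ be a trigonometric polynomial. Let $u=\bar u+\sigma W$, where $\sigma\ne0$ and $\bar u\in H^1(0,T)$ is deterministic with $\bar u(0)=0$. Almost surely, for every $R$ there are $C,c>0$ such that for all $M$*

$$\sup_{\|v\|\le R}\|y_{X_M(u)}(v)-y(v)\|_{L^\infty(0,T;H)\cap L^2(0,T;V)}\le C\exp(-cM^{1/18}).$$

*A bound of the same form holds for $e(M)$ with $\mathcal K=\{u\}$. The constants may depend on the path.*

Proof: By the Cameron-Martin theorem we may take $\bar u=0$. After rescaling $g$ we may take $u=W$. It suffices to treat large $M$. Write $X=X_M(W)$, and let $\varphi\in V'$ be any functional of norm one that vanishes on $X$. Lemmas 2.1 and 2.2 give

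$$\varepsilon:=\|\langle\varphi,y(W)\rangle\|_{L^2(0,T)}\le Ce^{-c\sqrt M}. \tag{5.5}$$

*Step 1: the coefficients $c_w$ are small.* Put $\tau=\tau_K=e^{-C_3K^2}$ and $W^\tau(t)=\tau^{-1/2}W(\tau t)$. By the Borel-Cantelli lemma, almost surely the inequality of Lemma 5.2 holds for $W^\tau$ for all large $K$. Also $|W|\le1$ on $[0,\tau]$ for large $K$.

Set $c_w=0$ if $n(w)=0$. We estimate the terms $y_n$ with $n>K$ by (5.1), and the words with $n(w)\le K<|w|$ by Lemma 5.1 and (5.2). This gives

$$\Big|\langle\varphi,y(W;t)\rangle-\sum_{|w|\le K}c_wI_w(W;t)\Big|\le(CK^3\tau)^{K+1},\qquad t\le\tau .$$

Since $I_w(W;\tau t)=\tau^{|w|+n(w)/2}I_w(W^\tau;t)$, Lemma 5.2 yields, for $|w|\le K/2$,

$$|c_w|\le e^{CK^3}\tau^{-3K/4}\big(\tau^{-1/2}\varepsilon+(CK^3\tau)^{K+1}\big).$$

The constants $C$ here do not depend on $C_3$. Fix $C_3$ so large that the second summand contributes at most $e^{-K^3}/2$. By (5.5), the first does so as well if $K=\lfloor c_2M^{1/6}\rfloor$ with $c_2$ small. Hence

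$$|c_w|\le e^{-K^3}\qquad\text{for }|w|\le K/2. \tag{5.6}$$

*Step 2: all reachable states are close to $X$.* Let $\|v\|_{L^2(0,T+1)}\le R+1$ and $t\le T+1$, so that $\int_0^t(1+|v|)\le b$ for a constant $b$. Put $n_0=\lfloor c_3K^{1/3}\rfloor$ with $c_3$ small. For $n\le n_0$, Lemma 5.1, (5.2) and (5.6) give

$$|\langle\varphi,y_n(v;t)\rangle|\le e^be^{-K^3}+\sum_{j>K/2}\frac{(Cn^3b)^j}{j!}\le Ce^{-K}.$$

The function $\Phi(a)=\langle\varphi,y(av;t)\rangle$ extends holomorphically to an $r$-neighborhood of $[0,1]$ in $\mathbb C$, with $r\in(0,1]$ and a bound on $\Phi$ independent of $\varphi$, $v$ and $t$. This follows from the implicit function theorem in $L^2(0,T+1;H^2)\cap H^1(0,T+1;H)$. Indeed, (2.1) is quadratic, and its linearizations along the real solutions $y(av)$ have uniformly bounded inverses.

The Taylor coefficients of $\Phi$ at $0$ up to order $n_0$ are at most $Ce^{-K}$. Cauchy's estimate for the remaining ones gives $|\Phi|\le C2^{-n_0}$ for $|a|\le r/2$. A fixed number of applications of the three circles theorem along $[0,1]$ gives $|\Phi(1)|\le Ce^{-cn_0}$. Taking the supremum over $\varphi$, we get

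$$\operatorname{dist}_V(y(v;t),X)\le\varepsilon_M:=C\exp(-cM^{1/18}). \tag{5.7}$$

*Step 3: the Galerkin error.* Let $\|v\|\le R$ and $y=y(v)$. Let $I-Q$ be the $V$-orthogonal projection onto $X$. Starting from $y(t)$, run the constant control $a\in\{0,1\}$ for a time $\delta\le1$. The resulting state is $y(t)+\delta(F(y(t))+ag)+O(\delta^2)$ in $V$, because all these trajectories are bounded in every $H^l$. With $\delta=\sqrt{\varepsilon_M}$, (5.7) gives $\|Q(F(y(t))+ag)\|_1\le C\sqrt{\varepsilon_M}$. Consequently

$$\|Q\dot y\|_1\le C\sqrt{\varepsilon_M}\,(1+|v|).$$

Put $z=y-Qy$ and $\theta=y_X(v)-z$. Then $\theta(0)=0$, and testing (2.1) and (2.3) with $\theta$ gives

$$\begin{aligned}\tfrac12\tfrac d{dt}\|\theta\|^2+\nu\|\theta\|_1^2&=(Q\dot y,\theta)+\langle B(y,y)-B(z,z),\theta\rangle-\langle B(\theta,z),\theta\rangle\\&\le C\sqrt{\varepsilon_M}\,(1+|v|)\|\theta\|_1+C\|\theta\|\|\theta\|_1 .\end{aligned}$$

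Gronwall's lemma and (5.7) prove the bound for the states. The bound for $e(M)$ follows from it and (4.1). □

**6. Examples.** Both examples are shear flows. Let $e_j$ be the field $(\sin jx_2,0)$, normalized in $H$. Then $Ae_j=j^2e_j$ and $B(e_i,e_j)=0$. We take $\nu=1$ and $h=0$.

*Example 1: an analytic starting control.* Let

$$g=e_1+e_2,\qquad y^0=e_1+\tfrac14e_2,\qquad y^d=y^0+e_1-4e_2,$$

with $\Omega_{obs}=\Omega$ and $\alpha=0$. For $u\equiv1$ the state is constant, so $X_M(u)=\operatorname{span}\{y^0\}$ for every $M\ge1$. Since $y^d-y^0\perp y^0$, the control $u$ is a global minimizer of every such model. However,

$$(\nabla f(u),1)=\int_0^T(e^{-t}-e^{-4t})\,dt>0 .$$

If $\mathcal U$ contains the constants, Algorithm 1 stays at this nonstationary point forever, although the POD truncation error is zero. The condition on the control in Theorems 3.3 and 4.3 thus cannot be omitted.

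*Example 2: a smooth actuator that is not analytic.* Let $g=\sum_jg_je_j$ with $g_j=\exp(-j^\beta)$, for any $0<\beta<1$. Let

$$u(t)=\sum_{n\ge1}2^{-n/2}\cos(2^nt),\qquad y(t)=\operatorname{Re}\sum_{n\ge1}2^{-n/2}e^{i2^nt}(i2^n+A)^{-1}g .$$

The control is nowhere differentiable [7], and $y$ solves (2.1) with $y^0=y(0)$.

Fix $\beta'\in(\beta,1)$. Using a Gevrey cutoff, choose a nonzero function $\sum_{j\ge1}d_j\cos js$ that vanishes near $s=0$ and has $|d_j|\le C\exp(-j^{\beta'})$. Then $\sum_jd_jj^{2l}=0$ for all $l\ge0$. Put

$$q(s)=\prod_{n\ge1}(1+4^{-n}s^2),\qquad\varphi=\sum_j\frac{d_j\,q(-j^2)}{g_j}\,e_j .$$

Since $q(j^2)\le\exp(C\log^2(1+j))$, we have $\varphi\in H$. The function $q_n(s)=q(s)/(i2^n-s)$ is entire, and its Taylor series is majorized by $(1+|s|)q(|s|)$. Summing term by term gives

$$\big(\varphi,(i2^n+A)^{-1}g\big)=\sum_jd_j\,q_n(-j^2)=0 .$$

So $\varphi$ annihilates all snapshots. On the other hand,

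$$\frac d{dt}\big(\varphi,y(u+1;t)\big)=\sum_jd_j\,q(-j^2)\,e^{-j^2t}\not\equiv0 .$$

Hence $\mathcal S(u)\ne\mathcal R$. In Theorem 3.3, the analyticity of $g$ cannot be weakened to any Gevrey class of order greater than one.

The same computation applies to plane Couette flow with wall velocity $u(t)$. Its sine coefficients obey the same equations, with $g_j$ proportional to $(-1)^jj$.

**7. Discussion and Concluding Remarks.** For periodic flow with a scalar control and analytic forcing profiles, sensitivities need not be added to the snapshot set. They already lie in its closed span, unless the control is analytic on a dense open subset of $(0,T)$ or at least on subintervals of every initial interval $(0,\tau)$. An arbitrarily small perturbation of the starting control keeps all TRPOD iterates away from this exceptional class, and the gradient assumption of [1] can then be replaced by a sufficiently large POD order.

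Our PDE results do not cover the Dirichlet control used in [1]. The Couette example shows that nowhere analyticity is not sufficient there in general. It is sufficient after discretization in space. For a polynomial ODE system that is affine in a scalar control and has global solutions, Lemmas 3.1 and 3.2 follow from the analyticity of ODE solutions, and the proof of Theorem 3.3 is unchanged. This includes finite element models of the driven cavity, if the wall velocity is regarded as a state and its derivative as the control. Whether Brownian boundary controls have the spanning property before discretization remains open.

All results concern exact, time-continuous snapshots. The proofs use analytic continuation, so modes with very small singular values may carry essential information. A fixed energy threshold chosen without regard to the problem need not retain them. We have not tried to optimize the exponent $1/18$, and for general analytic data we have proved convergence without a rate.
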